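\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Switching Observers without Individual Observability:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a convergence theorem of Sakha and Kamalapurkar for a
switching Luenberger observer. The plant is linear and time-invariant, and two
jointly observable outputs alternate with residence times bounded above and
below. A planar example shows that the theorem is false for the gains as
originally defined. We prove its conclusion by a short cascade argument after
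changing only the rule that embeds the reduced LMI gains in the state space.
The plants, the schedules, the form of the observer, the LMIs and the design
inequalities are unchanged. As in the original proof, the overshoot constants
are assumed bounded, and we show that this assumption cannot be dropped.
\end{abstract}

\section{Introduction}

A camera that follows two targets, or a communication link shared by two
sensors, delivers only part of the measurements at each instant. The active
sensor may miss unstable modes of the plant. An observer must then remove enough
error while a mode is visible to make up for its growth while it is hidden.

Switched Luenberger observers are a standard tool for such problems. If every
subsystem is detectable, a long enough dwell time gives convergence \cite{CS}.
Unstable subsystems can be admitted by weighing the time of decay against the
time of growth \cite{ZHYM}. For subsystems that are not observable, Tanwani,
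Shim and Liberzon \cite{TSL} run partial observers and combine their estimates.
Colonius and Mazanti \cite{CM} study the dual stabilization problem for
block-diagonal plants under random switching.

Incomplete sensors also occur in distributed estimation. Mitra and Sundaram
\cite[Sec.~5]{MS} assign to the second sensor only states that the first sensor
cannot observe. This makes the error dynamics block triangular.

Sakha and Kamalapurkar \cite{SK} consider one full-order observer with two
alternating outputs. For each output they compute a gain for the observable part
from a linear matrix inequality (LMI), and they embed that gain orthogonally in
the state space. Their main theorem \cite[Thm.~2]{SK} asserts that two scalar
design inequalities then force the error to zero.

That theorem cannot be proved as printed, because it is false. Its proof omits
the effect of each gain on the coordinates observed by the other channel. In this
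paper we establish the following for jointly observable outputs, residence times
bounded above and below, and bounded overshoot constants.
\begin{itemize}
\item With the orthogonal embedding, the error can grow exponentially although
all hypotheses of \cite[Thm.~2]{SK} hold (Proposition~\ref{p:counter}).
\item The original assertion is true if the envelope bounds used in \cite{SK} are
added as a hypothesis. It is also true for an estimator that keeps a separate
state for each channel (Theorem~\ref{t:decoupled}).
\item For gains computed from the LMIs of \cite{SK}, the original inequalities
imply convergence of the full-order observer once the embedding is made
triangular (Theorem~\ref{t:main}). No condition on the plant or the schedule is
added. This is the main result.
\end{itemize}

The proof of Theorem~\ref{t:main} consists of one scalar lemma, a change of
coordinates, a restriction of the LMI to a subspace, and variation of constants.
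It needs no counterpart of the rank lemma, the geometric theorem or the sampled
matrix recursion of \cite{SK}, and it uses no result of that paper. The
triangular structure is that of \cite{MS}, and the scalar lemma is the usual
dwell-time count, as in \cite{ZHYM,SK}. Our addition is an embedding that
produces this structure and keeps the LMI constants unchanged.

\section{Problem Statement}

The plant and the observer are
\begin{align}
\dot x&=Ax+Bu,\qquad y=C_{\rho(t)}x,\qquad x\in\mathbb R^n,\label{e:plant}\\
\dot{\hat x}&=A\hat x+Bu+L(t)\big(y-C_{\rho(t)}\hat x\big),\label{e:observer}
\end{align}
with nonzero output matrices $C_1,C_2$. The switching instants are
$0=t_0<t_1<\cdots$. Cycle $k$ consists of $[t_{2k},t_{2k+1})$, where $\rho=1$ and
$L=L_{1,k}$, followed by $[t_{2k+1},t_{2k+2})$, where $\rho=2$ and $L=L_{2,k}$.
We denote the lengths of these intervals by $h_{1,k}$ and $h_{2,k}$, and their sum
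by $\tau_k$. The duty fraction of \cite{SK} is $s_k=h_{1,k}/\tau_k$.

\smallskip\noindent
\textbf{(A1) Joint observability:} the pair
$\big(A,[\,C_1^\top\ C_2^\top\,]^\top\big)$ is observable.

\smallskip\noindent
\textbf{(A2) Bounded residence times:} $0<\underline h<h_{i,k}<\bar h$ for all $i,k$.

\smallskip
The error $\tilde x=\hat x-x$ obeys
\begin{equation}\label{e:error}
\dot{\tilde x}=\big(A-L(t)C_{\rho(t)}\big)\tilde x,
\end{equation}
and the goal is $\tilde x(t)\to0$. We write $\chi_i(t)=1$ if $\rho(t)=i$ and
$\chi_i(t)=0$ otherwise. In a differential equation, $k$ is the current cycle.

\section{Preliminaries}

Norms are Euclidean, and $M^+$ is the Moore--Penrose inverse of $M$, so that
$MM^+M=M$ and $M^+MM^+=M^+$. Differentiating $v^\top Qv$ along $\dot v=Fv$ gives,
for $Q\succ0$ and $t\ge0$,
\begin{equation}\label{e:lyap}
F^\top Q+QF\preceq2\gamma Q
\quad\Longrightarrow\quad
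v(t)^\top Qv(t)\le e^{2\gamma t}\,v(0)^\top Qv(0).
\end{equation}

The unobservable subspace $\mathcal N_i=\bigcap_{j\ge0}\ker C_iA^j$ is
$A$-invariant and lies in $\ker C_i$. Assumption (A1) means that
$\mathcal N_1\cap\mathcal N_2=\{0\}$. Let $S_i$ have orthonormal rows and kernel
$\mathcal N_i$; this is $T_{io}^\top$ in \cite{SK}. Set $A_o^{(i)}=S_iAS_i^\top$
and $C_o^{(i)}=C_iS_i^\top$. Since $I-S_i^\top S_i$ projects onto $\mathcal N_i$,
\begin{equation}\label{e:intertwine}
S_iA=A_o^{(i)}S_i,\qquad C_i=C_o^{(i)}S_i .
\end{equation}
The pair $(A_o^{(i)},C_o^{(i)})$ is observable, because an unobservable vector $v$
has $S_i^\top v\in\mathcal N_i$ and so $v=S_iS_i^\top v=0$. Let $\mu^{(i)}$ be the
largest eigenvalue of the symmetric part of $A_o^{(i)}$. By \eqref{e:lyap} with $Q=I$,
\begin{equation}\label{e:idle}
\big\|e^{A_o^{(i)}t}\big\|\le e^{\mu^{(i)}t},\qquad t\ge0.
\end{equation}

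\section{Switching Observer Dynamics}

\subsection{Channel-Dependent Gains}

The design of \cite{SK} selects reduced gains $L_{o,k}^{(i)}$, rates
$\eta_k^{(i)}>0$ and overshoot constants $\kappa_k^{(i)}\ge1$ such that
$\Lambda_k^{(i)}=A_o^{(i)}-L_{o,k}^{(i)}C_o^{(i)}$ satisfies
\begin{equation}\label{e:active}
\big\|e^{\Lambda_k^{(i)}t}\big\|\le\kappa_k^{(i)}e^{-\eta_k^{(i)}t},\qquad t\ge0.
\end{equation}
The gains and the constants $\kappa_k^{(i)}$ are computed by a semidefinite
program \cite[Sec.~7]{SK}. It also returns a symmetric matrix $P=P_k^{(i)}$ for
which, with indices omitted,
\begin{equation}\label{e:lmi}
\Lambda^\top P+P\Lambda\preceq-2\eta P,\qquad I\preceq P\preceq\kappa^2I .
\end{equation}
By \eqref{e:lyap}, this LMI implies \eqref{e:active}. The design inequalities
\cite[Eqs.~(68)--(69)]{SK} require, for fixed $\delta_1,\delta_2\in(0,1)$, that
\begin{equation}\label{e:design}
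\eta_k^{(i)}\ \ge\ \mu^{(i)}\,\frac{\tau_k-h_{i,k}}{h_{i,k}}
+\frac1{h_{i,k}}\ln\frac{\kappa_k^{(i)}}{\delta_i},
\qquad i\in\{1,2\},\quad k\ge0 .
\end{equation}
One further assumption is absent from the statement of \cite[Thm.~2]{SK} but is
used in Step~3 of its proof. Section~\ref{s:peaking} shows that it cannot be dropped.

\smallskip\noindent
\textbf{(A3) Bounded overshoot:} $\kappa_k^{(i)}\le\bar\kappa<\infty$ for all $i,k$.

\subsection{Envelopes}

\begin{definition}[Envelope]
A function $z:[t',\infty)\to[0,\infty)$, with $t'\ge0$, is an \emph{envelope for
channel $i$} if, whenever $t'\le\sigma\le t$ and $\sigma,t$ belong to one interval
$[t_\ell,t_{\ell+1}]$ of cycle $k$,
\[
z(t)\le
\begin{cases}
\kappa_k^{(i)}e^{-\eta_k^{(i)}(t-\sigma)}z(\sigma)&\text{if }\rho(t_\ell)=i,\\
e^{\mu^{(i)}(t-\sigma)}z(\sigma)&\text{otherwise.}
\end{cases}
\]
\end{definition}

The signals $z_i$ of \cite[Eqs.~(53)--(54)]{SK}, taken left-continuous, are
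envelopes. By \eqref{e:idle} and \eqref{e:active}, so is $\|\xi\|$ for every
solution of
\begin{equation}\label{e:onoff}
\dot\xi=\big(A_o^{(i)}-\chi_iL_{o,k}^{(i)}C_o^{(i)}\big)\xi .
\end{equation}

\begin{lemma}[Decay of envelopes]\label{l:decay}
Assume \textup{(A2)}, \textup{(A3)} and \eqref{e:design}. Put
\[
\delta=\max_i\delta_i,\qquad \bar\mu=\max_i|\mu^{(i)}|,\qquad
\lambda=\frac{\ln(1/\delta)}{2\bar h},\qquad
c=\big(\bar\kappa e^{\bar\mu\bar h}/\delta\big)^2 .
\]
Then every envelope on $[t',\infty)$ satisfies $z(t)\le c\,e^{-\lambda(t-t')}z(t')$.
\end{lemma}

The proof is given in the Appendix.

\subsection{The Orthogonal Gain Embedding}

The full-order gains of \cite[Eqs.~(39)--(40)]{SK} are
\begin{equation}\label{e:old}
L_{i,k}=S_i^\top L_{o,k}^{(i)} .
\end{equation}
It is asserted in \cite[Eqs.~(42)--(43)]{SK} that $S_i\tilde x$ then solves
\eqref{e:onoff}. However, if $j$ denotes the other channel, \eqref{e:error} and
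\eqref{e:intertwine} give
\begin{equation}\label{e:cross}
S_i\dot{\tilde x}=\big(A_o^{(i)}-\chi_iL_{o,k}^{(i)}C_o^{(i)}\big)S_i\tilde x
-\chi_j\,S_iL_{j,k}C_j\,\tilde x .
\end{equation}
The last term can destroy convergence.

\begin{proposition}[Counterexample to {\cite[Thm.~2]{SK}}]\label{p:counter}
Let
\[
A=I_2,\qquad C_1=[\,1\ \ 0\,],\qquad C_2=\tfrac1{\sqrt2}[\,1\ \ {-1}\,],
\qquad t_\ell=\ell,
\]
and take $S_i=C_i$. With $L_{o,k}^{(i)}=3$, $\eta_k^{(i)}=2$,
$P_k^{(i)}=\kappa_k^{(i)}=1$ and $\delta_i=\frac12$, conditions
\textup{(A1)--(A3)} and \eqref{e:active}--\eqref{e:design} hold. Yet the gains
\eqref{e:old} and the initial error $\tilde x(0)=[\,0\ \ 1\,]^\top$ give
$\|\tilde x(2k)\|\ge3^k$. The same growth occurs for every sequence of
nonnegative reduced gains.
\end{proposition}

\begin{proof}
Assumptions (A1)--(A3) are immediate. We have $A_o^{(i)}=C_o^{(i)}=\mu^{(i)}=1$ and
$\Lambda_k^{(i)}=-2$. Thus \eqref{e:lmi} holds with the least possible $\kappa$,
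and \eqref{e:design} reads $2\ge1+\ln2$.

Now take any nonnegative reduced gains and put
$q_i=\exp(-L_{o,k}^{(i)})\in(0,1]$. The matrix $\Pi_i=C_i^\top C_i$ is a projection
and $A-L_{i,k}C_i=I-L_{o,k}^{(i)}\Pi_i$, whose exponential is
$e\,(I-\Pi_i+q_i\Pi_i)$. Hence
\[
\tilde x(2k+2)=\frac{e^2}2
\begin{bmatrix}1+q_2&1-q_2\\1-q_2&1+q_2\end{bmatrix}
\begin{bmatrix}q_1&0\\0&1\end{bmatrix}\tilde x(2k).
\]
All entries are nonnegative, so each cycle multiplies the second component of the
error by at least $e^2/2>3$.
\end{proof}

In this example \eqref{e:active} forces the reduced gains to be positive.
Tightening \eqref{e:design} therefore cannot produce a convergent observer with
the embedding \eqref{e:old}.

\subsection{A Triangular Gain Embedding}

We let channel 2 correct only the states that channel 1 cannot observe. Let the
columns of $U$ be an orthonormal basis of $\mathcal N_1$, and set
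\[
G=S_2U,\qquad D=C_2U,\qquad W=(I-UD^+C_2)S_1^\top .
\]
By (A1), $G$ is injective. With $P=P_k^{(2)}$, we replace \eqref{e:old} by
\begin{equation}\label{e:new}
L_{1,k}=WL_{o,k}^{(1)},\qquad L_{2,k}=UJ_kDD^+,\qquad
J_k=(G^\top PG)^{-1}G^\top PL_{o,k}^{(2)} .
\end{equation}
Thus $GJ_k$ is the $P$-orthogonal projection of $L_{o,k}^{(2)}$ onto
$S_2\mathcal N_1$. The factors $W$ and $DD^+$ will keep the gains out of the
coupling term. If $\mathcal N_1=\{0\}$, the blocks involving $U$ are empty,
$W=S_1^\top$ and $L_{2,k}=0$.

If $\mathcal N_2=\mathcal N_1^\perp$, we may take $U=S_2^\top$. Then $G=I$,
$W=S_1^\top$ and $DD^+C_2=C_2$, so \eqref{e:old} and \eqref{e:new} give the same
error dynamics.

\section{Main Results}

We first treat the cases in which the cross term in \eqref{e:cross} plays no part.
Case (a) is the implication that the argument in \cite{SK} supports.

\begin{theorem}[Convergence for decoupled errors]\label{t:decoupled}
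Assume \textup{(A1)--(A3)}, and let \eqref{e:active} and \eqref{e:design} hold for
both channels and all $k$. Put $H=[\,S_1^\top\ S_2^\top\,]^\top$. Then
$\hat x(t)-x(t)\to0$ exponentially in each of the following cases.
\begin{enumerate}
\item[(a)] The observer is \eqref{e:observer} with the gains \eqref{e:old}, and for
$i=1,2$ there is an envelope $z_i$ for channel $i$ with $\|S_i\tilde x\|\le z_i$.
Such envelopes exist if $S_1L_{2,k}C_2=0$ and $S_2L_{1,k}C_1=0$ for all $k$.
\item[(b)] The estimate is $\hat x=H^+[\,w_1^\top\ w_2^\top\,]^\top$, where, with
$y_i=C_ix$,
\[
\dot w_i=A_o^{(i)}w_i+S_iBu+\chi_iL_{o,k}^{(i)}\big(y_i-C_o^{(i)}w_i\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By (A1), $H^+H=I$. In case (a), $H\tilde x$ decays exponentially by
Lemma~\ref{l:decay}, and hence so does $\tilde x$. If the two products vanish,
\eqref{e:cross} reduces to \eqref{e:onoff} and we can take $z_i=\|S_i\tilde x\|$.
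In case (b), $\xi_i=w_i-S_ix$ solves \eqref{e:onoff} and
$\hat x-x=H^+[\,\xi_1^\top\ \xi_2^\top\,]^\top$, so Lemma~\ref{l:decay} applies again.
\end{proof}

Case (a) carries an extra hypothesis. Case (b), which follows the partial-observer
idea of \cite{TSL}, may use up to $2n$ states. The next theorem has neither
drawback. It applies to all reduced gains obtained from the LMIs of \cite{SK}
that satisfy (A3) and \eqref{e:design}.

\begin{theorem}[Convergence with the triangular embedding]\label{t:main}
Assume \textup{(A1)--(A3)} and \eqref{e:design}. For every $k$, let channel 1
satisfy \eqref{e:active} and let channel 2 satisfy \eqref{e:lmi}. Then the observer
\eqref{e:observer} with the gains \eqref{e:new} satisfies
\begin{equation}\label{e:rate}
\|\tilde x(t)\|\le c'(1+t)\,e^{-\lambda t}\,\|\tilde x(0)\|,\qquad t\ge0,
\end{equation}
where $\lambda>0$ is as in Lemma~\ref{l:decay} and $c'$ depends only on the plant,
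$\bar\kappa$, $\bar h$ and $\delta$. In particular, $\tilde x(t)\to0$.
\end{theorem}

The proof writes the error as a cascade of two blocks, checks that the second
block inherits the constants of channel 2, and applies Lemma~\ref{l:decay} to each.

\begin{proof}
\textit{Step 1 (cascade form).}
Since $S_1W=I$ and the columns of $U$ are a basis of $\ker S_1$, we can write
$\tilde x=Wa+Ub$ uniquely, and $a=S_1\tilde x$. By \eqref{e:intertwine}, $S_1$
annihilates $AU$ and $AW-WA_o^{(1)}$. So there are constant matrices $A_u,A_c$ with
\[
AU=UA_u,\qquad AW=WA_o^{(1)}+UA_c .
\]
The identity $D^+DD^+=D^+$ gives $D^+C_2W=0$, and hence
$L_{2,k}C_2\tilde x=UJ_kDb$. Also $L_{1,k}C_1\tilde x=WL_{o,k}^{(1)}C_o^{(1)}a$.
Therefore \eqref{e:error} becomes
\begin{equation}\label{e:cascade}
\dot a=\big(A_o^{(1)}-\chi_1L_{o,k}^{(1)}C_o^{(1)}\big)a,\qquad
\dot b=(A_u-\chi_2J_kD)\,b+A_ca .
\end{equation}

\textit{Step 2 (the second block).}
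Let $v$ solve $\dot v=(A_u-\chi_2J_kD)v$. We show that $\|Gv\|$ is an envelope for
channel 2. By \eqref{e:intertwine}, $GA_u=A_o^{(2)}G$ and $D=C_o^{(2)}G$. While
channel 2 is inactive, $G\dot v=A_o^{(2)}Gv$, and \eqref{e:idle} is the required bound.
While it is active, let $P,\Lambda,\eta,\kappa$ be its data in the current cycle,
and put $Q=G^\top PG$ and $F=A_u-J_kD$. The definition of $J_k$ gives
\[
QF=G^\top P\big(GA_u-L_{o,k}^{(2)}D\big)=G^\top P\Lambda G .
\]
Multiplying \eqref{e:lmi} by $G^\top$ on the left and $G$ on the right thus yields
\[
F^\top Q+QF\preceq-2\eta Q,\qquad G^\top G\preceq Q\preceq\kappa^2G^\top G .
\]
By \eqref{e:lyap}, $\|Gv(t)\|\le\kappa e^{-\eta(t-\sigma)}\|Gv(\sigma)\|$ for
$\sigma\le t$ in this interval, as required.

\smallskip
\textit{Step 3 (variation of constants).}
The first equation in \eqref{e:cascade} is \eqref{e:onoff}, so Lemma~\ref{l:decay}
gives $\|a(t)\|\le ce^{-\lambda t}\|a(0)\|$. By Step~2, the lemma also applies to
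the unforced second equation from any initial time. Hence
\begin{align*}
\|Gb(t)\|&\le ce^{-\lambda t}\|Gb(0)\|
+\int_0^tce^{-\lambda(t-\sigma)}\|GA_ca(\sigma)\|\,d\sigma\\
&\le ce^{-\lambda t}\big(\|Gb(0)\|+c\,t\,\|GA_c\|\,\|a(0)\|\big).
\end{align*}
The linear map $\tilde x\mapsto(a,Gb)$ is fixed and injective, so \eqref{e:rate} follows.
\end{proof}

\section{LMI-based Luenberger Gain Design}

The hypotheses on the gains can always be met, even with data that do not depend on
the cycle. This is a form of the squashing lemma of Pait and Morse \cite{PM}. We
prove it with the weighted Gramian of Slemrod \cite{Sl}. Weighted Gramians were
applied to dwell-time stabilization in \cite{Wa}.

\begin{lemma}[Uniform feasibility]\label{l:feasible}
Fix $i$, $0<\underline h<\bar h$ and $\delta_i\in(0,1)$. There are
$L_o^{(i)},P^{(i)},\eta^{(i)},\kappa^{(i)}$, independent of $k$, that satisfy
\eqref{e:lmi} and \eqref{e:design} for channel $i$ and every schedule obeying
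\textup{(A2)}.
\end{lemma}

The proof is given in the Appendix.

\begin{corollary}[Two constant gains]\label{c:constant}
Assume \textup{(A1)}, and fix $0<\underline h<\bar h$ and $\lambda>0$. There are
gains $L_1,L_2$ such that the observer \eqref{e:observer} with $L(t)=L_{\rho(t)}$
satisfies \eqref{e:rate} for every schedule obeying \textup{(A2)}.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{l:feasible} with $\delta_1=\delta_2=e^{-2\bar h\lambda}$. Then (A3)
holds, the gains \eqref{e:new} do not depend on $k$, and Theorem~\ref{t:main} applies.
\end{proof}

\section{Examples}

\subsection{The Counterexample with the Triangular Embedding}

For the data of Proposition~\ref{p:counter}, take $U=[\,0\ \ 1\,]^\top$. Then
$G=D=-1/\sqrt2$ and $W=[\,1\ \ 1\,]^\top$, and \eqref{e:new} gives $L_1=3W$ and
$L_2=-3\sqrt2\,U$. In the basis $(W,U)$, the matrices $A-L_1C_1$ and $A-L_2C_2$ are
$\operatorname{diag}(-2,1)$ and $\operatorname{diag}(1,-2)$. The same reduced gains
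that diverged under \eqref{e:old} now give $\tilde x(2k)=e^{-k}\tilde x(0)$.

\subsection{Unbounded Overshoot}\label{s:peaking}

Let $n=3$, $A=0$, $S_1=C_1=[\,I_2\ \ 0\,]$, $S_2=C_2=[\,0\ \ 0\ \ 1\,]$,
$t_\ell=\ell$ and $\delta_i=\frac12$. The two embeddings coincide for this plant.
For channel 2, take $L_o=P=\eta=\kappa=1$. For channel 1, take numbers $m_k\ge1$,
put $\omega_k=1+\ln(2m_k)$, and set
\[
L_{o,k}^{(1)}=\begin{bmatrix}\omega_k&-m_k\\0&\omega_k\end{bmatrix},\qquad
P_k^{(1)}=\operatorname{diag}(1,m_k^2),\qquad
\eta_k^{(1)}=\ln(2m_k),\qquad \kappa_k^{(1)}=m_k .
\]
Then (A1), (A2), \eqref{e:lmi} and \eqref{e:design} hold. From
$\tilde x(0)=[\,0\ \ 1\ \ 0\,]^\top$ the components of the error stay nonnegative, and
\[
\tilde x_1(2k+1/\omega_k)\ge\frac{m_k}{e\,\omega_k}\,\tilde x_2(2k).
\]
The number $\tilde x_2(2k)$ is positive and depends only on $m_0,\dots,m_{k-1}$.
We can therefore choose each $m_k$ so large that the right-hand side exceeds $1$.
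The error then does not tend to zero, so (A3) cannot be removed from
Theorem~\ref{t:decoupled} or Theorem~\ref{t:main}.

\section{Conclusion}

The convergence theorem of \cite{SK} fails because an orthogonally embedded gain
can disturb the coordinates observed by the other channel. The triangular embedding
\eqref{e:new} turns the error dynamics into a cascade and preserves the LMI
constants. Under (A1)--(A3), the original LMIs and design inequalities then give
exponential convergence, with no detectability assumption on either channel.

\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:decay}]
Cut $[t',t]$ at the instants $t_{2k}$ into $m$ complete cycles and at most two
partial ones. Over a complete cycle, $z$ is multiplied by at most
\begin{equation}\label{e:factor}
\kappa_k^{(i)}\exp\big(-\eta_k^{(i)}h_{i,k}+\mu^{(i)}(\tau_k-h_{i,k})\big),
\end{equation}
and \eqref{e:design} says exactly that this number is at most $\delta_i$. Over a
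partial cycle, $z$ is multiplied by at most $\bar\kappa e^{\bar\mu\bar h}$. Thus
$z(t)\le c\,\delta^{m+2}z(t')$. Finally $t-t'\le2\bar h(m+2)$, so
$\delta^{m+2}\le e^{-\lambda(t-t')}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:feasible}]
We omit the index $i$. For $\eta\ge0$ define
\[
R(t)=e^{-2\eta t}e^{-A_o^\top t}C_o^\top C_oe^{-A_ot},\qquad
X_\eta=\int_0^{\underline h/2}R(t)\,dt .
\]
Since $(A_o,C_o)$ is observable, $\alpha I\preceq X_0\preceq\beta I$ for some
$\beta\ge\alpha>0$. Hence $\alpha e^{-\eta\underline h}I\preceq X_\eta\preceq\beta I$.
Integrating $-\dot R=A_o^\top R+RA_o+2\eta R$ gives
\[
A_o^\top X_\eta+X_\eta A_o+2\eta X_\eta=C_o^\top C_o-R(\underline h/2)
\preceq C_o^\top C_o .
\]
So \eqref{e:lmi} holds with
\[
L_o=\tfrac12X_\eta^{-1}C_o^\top,\qquad
P=\alpha^{-1}e^{\eta\underline h}X_\eta,\qquad
\kappa=\sqrt{\beta/\alpha}\;e^{\eta\underline h/2}.
\]
Under (A2), the factor \eqref{e:factor} is at most
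$\sqrt{\beta/\alpha}\,\exp(|\mu|\bar h-\eta\underline h/2)$. For large $\eta$ this
is less than $\delta_i$, which gives \eqref{e:design}.
\end{proof}

\end{document}
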